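# What Does an Eigenvalue Cost? Margin Bounds for Smooth Predictors and Spherical Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Banerjee, Chen and Zhou (2020) de-randomize PAC-Bayes bounds for predictors whose parameter gradient has norm at most $G$ and whose parameter Hessian lies between $-H$ and $H$. Their bound pays for the trace of the envelope $H$. We ask what each eigenvalue $\lambda_j$ of $H$ really costs, at margin $\gamma$ and distance $R$ from initialization. Eigenvalues below $\gamma/R^2$ turn out to be free, however many there are, and this threshold is exact. Each larger eigenvalue costs $\frac12\log_2(\lambda_jR^2/\gamma)+O(1)$ bits, and our upper and lower bounds on this cost differ by less than half a bit. The upper bound comes from a new de-randomization, in which the posterior is over tangent predictors. The remaining gap is tied to a classical problem. For isotropic $H$, the two bounds are the Rankin and Chabauty–Shannon–Wyner exponents for spherical codes, and the largest statistical query dimension equals the size of the best spherical code up to a polynomial factor. Finally, if only the trace norm of the Hessian is constrained, the threshold disappears and the capacity per parameter becomes exactly that of the Gaussian channel.

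## 1 Introduction

A PAC-Bayes bound applies to a deterministic predictor once that predictor is shown to agree, up to a margin, with a random one. Banerjee et al. (2020) do this for non-convex predictors $\phi^\theta(x)$, $\theta\in\mathbb R^p$, which satisfy
$$\|\nabla_\theta\phi^\theta(x)\|\le G,\qquad -H\preceq\nabla_\theta^2\phi^\theta(x)\preceq H .$$
They perturb the weights with variance at most $\sigma^2$ and require $\gamma>2\sigma^2\operatorname{Tr}H$. With their isotropic prior, a predictor at distance $R$ from initialization then has KL-divergence at least $R^2\operatorname{Tr}(H)/\gamma$. Every eigenvalue of $H$ is charged in proportion to its size.

We ask which of these charges are real. Let $\zeta=\lambda_1\ge\dots\ge\lambda_p\ge0$ be the eigenvalues of $H$, put $\rho_j=\lambda_jR^2/\gamma$, and define
$$C_+(\gamma)=\sum_{j:\rho_j>1}\frac12\ln\frac{1+\rho_j}{2},\qquad C_-(\gamma)=\sum_{j:\rho_j>1}\ln\frac{1+\rho_j}{2\sqrt{\rho_j}},\qquad E(\gamma)=\sum_j\ln\max\{\rho_j,1\}.$$
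Corresponding terms of $C_+$ and $C_-$ differ by $\frac12\ln\frac{2\rho_j}{1+\rho_j}<\frac12\ln2$. Termwise comparison also gives
$$C_-(\gamma)\le C_+(\gamma)\le C_-(\gamma/2),\qquad \tfrac14E(\gamma)\le C_+(\gamma)\le\tfrac12E(\gamma).\tag{1}$$
Our answer has three parts.

### 1.1 De-randomization by Tangent Predictors

First, we remove the trace from the bound. Informally, with high probability, every predictor within distance $R$ that fits the $n$ training points with margin slightly above $\gamma$ has
$$\text{error}\ \lesssim\ \frac1n\Big(\underbrace{C_+(\gamma)}_{\text{large eigenvalues}}+\underbrace{\frac{G^2R^2}{\gamma^2}\ln n}_{\text{linear part}}\Big).$$
The assumption is needed only on a ball of radius $3R$. This covers linear deep networks on bounded inputs, whose gradients are not globally bounded.

### 1.2 Lower Bounds for Every Envelope

Second, for every $H$ and every sufficiently large $G$, no valid bound can use substantially less than $C_-$. Up to constant factors and a constant rescaling of $\gamma$, the largest fat-shattering dimension in high dimension is
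$$\frac{G^2R^2}{\gamma^2}+\sum_j\ln\max\Big\{\frac{\lambda_jR^2}{\gamma},1\Big\}.$$
The sum has the shape of the "effective curvature" of Banerjee et al. Their term is built from the diagonal of the loss Hessian and is paid in addition to the trace. Ours is built from the spectrum of the envelope and replaces the trace.

### 1.3 Spherical Codes and the Gaussian Channel

Third, we examine the last half bit. Let $H=\zeta I$ and $\rho=\zeta R^2/\gamma>1$, and define an acute angle by $\tan^2(\omega/2)=1/\rho$. Then
$$C_-=-p\ln\sin\omega,\qquad C_+=-p\ln\big(\sqrt2\sin(\omega/2)\big).$$
These are classical lower and upper exponents for $A(p,\omega)$, the largest number of unit vectors in $\mathbb R^p$ with pairwise angles at least $\omega$. We prove that the largest number of uncorrelated large-margin classifiers is $A(p,\omega)$, up to a factor $O(p^3)$. At $\zeta R^2=3\gamma$ this is the kissing number.

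If the envelope is relaxed to a bound on the trace norm, the capacity per parameter is exactly $\frac12\ln(1+\rho)$, and a Gaussian perturbation of the weights attains it. So the improvement of Section 1.1 cannot be obtained from the trace alone.

Section 2 reviews related work. Sections 3–5 state the three groups of results, and Appendices A–D prove them.

**Notation.** We translate the initialization to $0$ and write $\Theta=\{\theta:\|\theta\|\le R\}$ and $\|z\|_H^2=z^THz$. Labels are $\pm1$. The margin loss is $\ell_\gamma(\phi,W)=\mathbb P_{(x,y)\sim W}[y\phi(x)\le\gamma]$, and $S$ is an i.i.d. sample of size $n$ from $D$. We write $\mathrm{kl}$ for the Bernoulli KL-divergence and $\mathrm{kl}^{-1}(q,c)=\max\{b\le1:\mathrm{kl}(q\|b)\le c\}$, taken to be $1$ for $q\ge1$.

Inputs $x_1,\dots,x_d$ are *$\gamma$-shattered* if there are thresholds $r_i$ such that, for every $b\in\{\pm1\}^d$, some $\theta\in\Theta$ has $b_i(\phi^\theta(x_i)-r_i)\ge\gamma/2$ for all $i$. The largest such $d$ is the fat-shattering dimension.

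## 2 Related Work

**De-randomized PAC-Bayes Bounds.** Margin de-randomization for linear predictors is due to Langford and Shawe-Taylor (2003) and McAllester (2003). Neyshabur et al. (2018) and Biggs and Guedj (2022) treat neural networks. The closest result to ours is Theorem 2 of Banerjee et al. (2020), whose assumption we adopt. Lemire Paquin et al. (2026) de-randomize smooth losses through the Jensen gap of a Gaussian perturbation. Their bounds concern other losses and are not directly comparable with margin bounds. We know of no earlier matching bounds in terms of the spectrum of the envelope.

**Lower Bounds under Smoothness.** Shalev-Shwartz et al. (2009) showed that uniform convergence can depend on the dimension for Lipschitz convex losses. Feldman (2016) obtained linear dependence for smooth losses by placing disjoint bumps on a code, at one large value of $\zeta R^2/\gamma$. Our construction covers every spectrum and works down to the exact threshold. The data distribution in Corollary 1 is taken from these works.

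**Entropy and Interpolation.** Sums of truncated logarithms describe the entropy of ellipsoids (Dumer et al., 2004), and our shrunken posterior is modeled on the Gaussian test channel of rate-distortion theory. The two-point inequality behind our arguments comes from $C^{1,1}$ interpolation (Wells, 1973; Le Gruyer, 2009). The convex-envelope device in Lemma 3 is that of Azagra et al. (2018).

**Spherical Codes.** The exponent $-\ln\sin\omega$ is due to Chabauty (1953), Shannon (1959) and Wyner (1965), and our lower bound adapts their random coding argument. The upper exponent is due to Rankin (1955) and was improved by Kabatiansky and Levenshtein (1978). To our knowledge the true exponent remains undetermined.

## 3 Upper Bounds for Smooth Predictors

**Assumption 1.** For every input $x$, the map $\theta\mapsto\phi^\theta(x)$ is $C^2$ and satisfies $\|\nabla\phi^\theta(x)\|\le G$ and $-H\preceq\nabla^2\phi^\theta(x)\preceq H$ whenever $\|\theta\|\le3R$.

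We say the assumption holds *globally* if it holds on all of $\mathbb R^p$, which is the version of Banerjee et al. All functions are assumed measurable.

### 3.1 Bounds for Tangent vs. Deterministic Predictors

For $a,v\in\mathbb R^p$, define the *tangent predictor*
$$\hat\phi^{a,v}(x)=\phi^a(x)+\langle\nabla\phi^a(x),\,v-a/2\rangle ,$$
and set it to $0$ if $\|a\|>3R$. Given $\epsilon\in(0,1]$, write
$$K(\nu)=2\left\lceil 256\,\epsilon^{-2}\big(1+G^2R^2/\gamma^2\big)\,\nu\right\rceil .$$

**Theorem 1.** *Under Assumption 1, let $\gamma>0$, $\epsilon\in(0,1]$ and $\nu\ge1$. There is a prior $\mathcal P$ on pairs $(a,v)$, and for each $\theta\in\Theta$ a Gaussian posterior $\mathcal Q_\theta$, such that for every $x$,*
$$\mathbb P_{(a,v)\sim\mathcal Q_\theta}\Big[|\hat\phi^{a,v}(x)-\phi^\theta(x)|\ge\tfrac{(1+\epsilon)\gamma}{2}\Big]\le7e^{-\nu},\qquad KL(\mathcal Q_\theta\|\mathcal P)\le C_+(\gamma)+K(\nu).$$

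The proof (Appendix B) has two ingredients. The anchor $a$ is a shrunken copy of $\theta$ plus noise $Z$, and it lives only in the eigendirections with $\rho_j>1$. The rest of $\theta$ is carried by $v$. Since $v$ enters linearly, its noise causes no bias, whatever the trace of $H$.

The second ingredient is to compare the tangent planes at $a$ and at $\theta$ at the point $\theta+Z/2$. Two half steps cost $\frac14\|Z\|_H^2$, whereas one full step costs $\frac12\|Z\|_H^2$.

### 3.2 Main Result: A Margin Bound without the Trace

**Theorem 2.** *Under Assumption 1, fix $\gamma>0$, $\epsilon\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $\theta\in\Theta$ satisfies*
$$\ell_0(\phi^\theta,D)\le\mathrm{kl}^{-1}\!\left(\ell_{(1+\epsilon)\gamma}(\phi^\theta,S)+\frac1n,\ \frac{C_+(\gamma)+K(\ln7n)+\ln\frac{n+1}{\delta}}{n}\right)+\frac1n .$$

We have $C_+\le\frac14\sum_j(\rho_j-1)_+$, while the trace term is $\sum_j\rho_j$. A term of order $G^2R^2\gamma^{-2}\ln n$ also arises in the bound of Banerjee et al., once their residual term is made of order $1/n$.

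**Example 1.** Since $(\rho-1)/4\le\rho^2/16$, we have $C_+\le\|H\|_F^2R^4/(16\gamma^2)$. The earlier bound involves both the stable rank and the intrinsic dimension of $H$. Given $\zeta$, the stable rank alone suffices.

**Example 2.** If $\lambda_j=\zeta j^{-q}$ with $q>0$, then $C_+\le\frac q2(\zeta R^2/\gamma)^{1/q}$ for every $p$. For $q\le1$ the trace diverges as $p$ grows.

**Example 3.** If $H$ has $k$ eigenvalues equal to $\zeta$ and the rest are at most $\gamma/R^2$, the cost is at most $\frac k2\ln\max\{\zeta R^2/\gamma,1\}$. The trace term is at least $k\zeta R^2/\gamma$.

## 4 Lower Bounds for Smooth Predictors

### 4.1 Independent Parameters

Call $\theta_1,\dots,\theta_N\in\Theta$ *$\gamma$-independent* for a predictor with input space $\{\pm1\}^N$ if $x_s\phi^{\theta_s}(x)>\gamma/2$ for all $x$ and $s$. Such a predictor can imitate every class of $N$ classifiers. In particular, it $\gamma$-shatters $\lfloor\log_2N\rfloor$ inputs.

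**Theorem 3.** *Let $G^2\ge4\zeta\gamma$ and $\epsilon\in(0,1)$. Some predictor satisfying Assumption 1 globally has $N\ge\epsilon^2e^{C_-(\gamma)}/28800$ parameters that are $(1-\epsilon)\gamma$-independent.*

The construction (Appendix C) places a paraboloid near each $\theta_s$. Its peak is displaced outward, to $\theta_s+\frac{\gamma}{R^2}H^{-1}\theta_s$ within the span of the large eigendirections. This displacement is what reaches the threshold $\rho_j=1$.

**Corollary 1.** *In the setting of Theorem 3, let $k\ge0$ be an integer and let $k/n<b<1$ satisfy $n\,\mathrm{kl}(k/n\|b)\le\ln\frac{N}{n+1}$. There are a predictor satisfying Assumption 1 globally and a distribution $D$ such that, with probability at least $1-1/e$, some $\theta\in\Theta$ has $\ell_{(1-\epsilon)\gamma}(\phi^\theta,S)=k/n$ and $\ell_0(\phi^\theta,D)=b$.*

### 4.2 Main Result: The Capacity of an Envelope

Let $d(\gamma)$ be the largest fat-shattering dimension of a predictor satisfying Assumption 1.

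**Theorem 4.** *For $\epsilon\in(0,1)$,*
$$(1-\epsilon)\,d\big((1+\epsilon)\gamma\big)\ln2\le C_+(\gamma)+K\big(\ln(28/\epsilon^2)\big).$$
*If $G^2\ge4\zeta\gamma$, then*
$$d\big((1-\epsilon)\gamma\big)\ln2\ge C_-(\gamma)-2\ln(1/\epsilon)-11 .$$
*Consequently, if $G^2\ge8\zeta\gamma$ and $1\le G^2R^2/\gamma^2\le p$, then for absolute constants $c,C>0$,*
$$c\Big(E(4\gamma)+\frac{G^2R^2}{\gamma^2}\Big)\le d(\gamma)\le C\Big(E(\gamma/2)+\frac{G^2R^2}{\gamma^2}\Big).$$
*All three statements also hold if the assumption is imposed globally.*

**Example 4.** Let $H=\zeta I$ and $G^2\ge8\zeta\gamma$. As $p\to\infty$, $d(\gamma)$ stays bounded if $\zeta R^2<\gamma$ and grows linearly if $\zeta R^2>\gamma$.

## 5 The Isotropic Case

In this section $\zeta,G,R,\gamma$ are fixed, $\rho=\zeta R^2/\gamma$, and $p$ grows.

### 5.1 A Fixed Envelope: Spherical Codes

Let $\mathrm{sq}(p)$ be the largest $N$ for which there are a predictor satisfying Assumption 1 globally with $H=\zeta I$, parameters $\theta_1,\dots,\theta_N\in\Theta$, and an input distribution such that:

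- $|\phi^{\theta_s}(x)|\ge\gamma/2$ almost surely, for each $s$;
- the classifiers $y_s=\operatorname{sign}\phi^{\theta_s}$ satisfy $|\mathbb E\,y_sy_t|\le1/N$ for $s\ne t$.

This is the statistical query dimension (Blum et al., 1994) of the large-margin classifiers, maximized over predictors and distributions. The next theorem holds equally with any correlation threshold in $[0,1/N]$.

**Theorem 5.** *Let $\rho>1$, $G^2\ge4\zeta\gamma$ and $\tan^2(\omega/2)=1/\rho$. There are $c,C>0$, depending only on $\rho$ and $G^2/(\zeta\gamma)$, such that for all large $p$,*
$$c\,A(p,\omega)\le\mathrm{sq}(p)\le Cp^3A(p,\omega),\qquad d(\gamma)\ge\log_2A(p,\omega)-C .$$

To extract a code from an arbitrary predictor, we move each $\theta_s$ along its average signed gradient. Bessel's inequality shows that this one move works against almost every other $\theta_t$.

Theorems 4 and 5 together imply Rankin's bound $\ln A(p,\omega)\le-p\ln(\sqrt2\sin(\omega/2))+o(p)$. Likewise, replacing $C_+$ by $C_-$ in the upper bound of Theorem 4 would prove that random spherical codes have the optimal exponent.

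### 5.2 A Trace Constraint: The Gaussian Channel

Let $d_{\rm tr}(p)$ be the largest fat-shattering dimension at scale $\gamma$ among $C^2$ predictors that, on all of $\mathbb R^p$, have gradient norm at most $G$ and Hessian of trace norm at most $\zeta p$.

**Theorem 6.** *For every $\rho>0$ and $G$,*
$$\limsup_{p\to\infty}\frac{d_{\rm tr}(p)}{p}\le\frac12\log_2(1+\rho).$$
*For every $\epsilon>0$ and all sufficiently large $G$, the lower limit is at least $\frac12\log_2(1+\rho)-\epsilon$. This is attained by predictors whose Hessian is everywhere a matrix between $-\zeta I$ and $\zeta I$ plus a matrix whose rank and norm are bounded independently of $p$.*

A bounded number of outlying eigenvalues in fixed directions adds only $O(1)$ to $C_+$. If their directions may move with $\theta$, they remove the threshold, and above the threshold they add half a bit or more per parameter in the limit.

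## 6 Conclusions

Under a Hessian envelope, the trace can be removed from the margin bound. Eigenvalues below $\gamma/R^2$ are free, and each larger one has a logarithmic cost that we determine to within half a bit.

We have not determined that cost exactly. The two-sided reduction to spherical codes is proved for the statistical query dimension. For the fat-shattering dimension we prove only that codes give a lower bound, and whether its exponent equals the code exponent is left open. Our lower bounds describe what the assumption can guarantee, and a particular architecture may do better.

## Appendix A. Technical Results

**Lemma 1** (known results).

(a) *(Laurent and Massart, 2000.) For independent standard Gaussians $g_j$, weights $w_j\ge0$ and $\nu>0$,*
$$\mathbb P\Big[\sum_jw_jg_j^2>\sum_jw_j+2\|w\|_2\sqrt\nu+2\|w\|_\infty\nu\Big]\le e^{-\nu}.$$

(b) *(Seeger, 2002.) Fix a prior $\mathcal P$ and a $\{0,1\}$-valued loss. With probability at least $1-\delta$, the empirical and true average losses $\hat L,L$ of every posterior $\mathcal Q$ satisfy $n\,\mathrm{kl}(\hat L\|L)\le KL(\mathcal Q\|\mathcal P)+\ln\frac{n+1}\delta$.*

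**Lemma 2.** *Let $\epsilon\in(0,1)$. Suppose each $\theta\in\Theta$ has a distribution $\mathcal Q_\theta$ over functions $\hat\phi$ with $KL(\mathcal Q_\theta\|\mathcal P)\le C$, and with $\mathbb P[|\hat\phi(x)-\phi^\theta(x)|\ge\gamma/2]\le\epsilon^2/4$ for every $x$. If $d$ inputs are $\gamma$-shattered, then $(1-\epsilon)d\ln2\le C$.*

*Proof.* Draw a uniform labeling $b$, take a parameter $\theta_b$ realizing it, and draw $\hat\phi\sim\mathcal Q_{\theta_b}$. The mutual information satisfies $I(b;\hat\phi)\le\mathbb E\,KL(\mathcal Q_{\theta_b}\|\mathcal P)\le C$. Comparing $\hat\phi(x_i)$ with $r_i$ recovers $b_i$ with error probability at most $q=\epsilon^2/4$. The binary entropy of $q$ is at most $2\sqrt q\ln2=\epsilon\ln2$. Fano's inequality, applied to each bit, gives $I(b;\hat\phi)\ge(1-\epsilon)d\ln2$. ∎

**Normalization.** Unless stated otherwise, we rotate and rescale so that $R=\gamma=1$ and $H=\operatorname{diag}(\rho_j)$. Then $G$ stands for $GR/\gamma$, and the condition $G^2\ge4\zeta\gamma$ reads $G^2\ge4\rho_1$. Write $J=\{j:\rho_j>1\}$.

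## Appendix B. Upper Bounds: Tangent Predictors and PAC-Bayes

### B.1 Proof of Theorem 1

**The posterior.** Let $T=\operatorname{diag}(\tau_j)$, where $\tau_j=1-1/\rho_j$ on $J$ and $\tau_j=0$ elsewhere. Put
$$\beta_0=\frac{K(\nu)}2,\qquad \Delta=\sum_{j\in J}\frac{\rho_j-1}{\rho_j+1},\qquad m=\sum_j\tau_j\theta_j^2\in[0,1].$$
Let $\beta$ be the smallest integer with $\beta\ge\beta_0$ and $\Delta/\beta\le2m+\epsilon$. The posterior $\mathcal Q_\theta$ is the law of
$$a=T\theta+Z,\qquad v=(I-T/2)\theta+\xi,$$
where $Z_j\sim\mathcal N\big(0,\frac{\tau_j}{\beta(1+\rho_j)}\big)$ and $\xi_j\sim\mathcal N(0,1/\beta_0)$ are all independent.

**The good event.** Fix $x$, write $f(\theta)=\phi^\theta(x)$, and let $u=\sqrt{(1+G^2)\nu/\beta_0}\le\epsilon/16$.

The form $\|Z\|_H^2$ has weights $w_j=\frac{\rho_j-1}{\beta(\rho_j+1)}\le1/\beta$ for $j\in J$, and their sum is $\Delta/\beta\le3$. By Lemma 1(a), except with probability $e^{-\nu}$,
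$$\|Z\|_H^2\le2m+\epsilon+2\sqrt3\,u+2u^2\le2m+\epsilon+4u\le4.\tag{2}$$
Since $Z$ is supported on $J$, (2) gives $\|Z\|\le2$. Hence $a$ and $z=\theta+Z/2$ lie in the ball of radius $3$.

The variables $\langle\theta,Z\rangle$ and $\langle\nabla f(\theta),Z\rangle$ are centered Gaussians of variance at most $(1+G^2)/\beta_0$. Conditionally on any $Z$ satisfying (2), so is $\langle\nabla f(a),\xi\rangle$. Thus, except with total probability $7e^{-\nu}$, (2) holds and all three have absolute value at most $\sqrt2\,u$.

**The error.** We have $v-a/2=z-a+\xi$ and $z-a=(I-T)\theta-Z/2$. Expanding $f(z)$ around $a$ and around $\theta$ gives
$$|\hat\phi^{a,v}(x)-f(\theta)|\le\tfrac12\|(I-T)\theta-Z/2\|_H^2+\tfrac18\|Z\|_H^2+\tfrac12|\langle\nabla f(\theta),Z\rangle|+|\langle\nabla f(a),\xi\rangle| .$$
On $J$ we have $\rho_j(1-\tau_j)=1$. So the first two terms sum to
$$\tfrac12\|(I-T)\theta\|_H^2-\tfrac12\langle\theta,Z\rangle+\tfrac14\|Z\|_H^2 .$$
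Moreover,
$$\|(I-T)\theta\|_H^2=\sum_{j\in J}\theta_j^2/\rho_j+\sum_{j\notin J}\rho_j\theta_j^2\le1-m.$$
On the good event the error is therefore at most
$$\frac{1-m}2+\frac{2m+\epsilon+4u}4+2\sqrt2\,u<\frac{1+\epsilon}2 .$$

**The prior.** For an integer $k\ge\beta_0$, let $\mathcal P_k$ have independent coordinates $a_j\sim\mathcal N(0,\tau_j/(2k))$ and $v_j\sim\mathcal N(0,1/\beta_0)$. Let $\mathcal P$ be their mixture with weights $(1-e^{-\epsilon/2})e^{-\epsilon(k-\beta_0)/2}$. It does not depend on $\theta$.

In $KL(\mathcal Q_\theta\|\mathcal P_\beta)$, the coordinate $a_j$ with $j\in J$ contributes
$$\frac12\ln\frac{1+\rho_j}2-\frac{\rho_j-1}{2(\rho_j+1)}+\beta\tau_j\theta_j^2 .$$
The other coordinates of $a$ vanish under both laws, and $v$ contributes at most $\beta_0/2$. Adding the cost of the mixture weight,
$$KL(\mathcal Q_\theta\|\mathcal P)\le C_++\Big[\beta m-\frac\Delta2+\frac{\epsilon(\beta-\beta_0)}2\Big]+\frac{\beta_0}2+\ln\frac4\epsilon .$$
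If $\beta=\beta_0$, the bracket is at most $\beta_0$. Otherwise, minimality of $\beta$ gives $\Delta/2>(\beta-1)(m+\epsilon/2)$, so the bracket is at most $1$. Since $\ln(4/\epsilon)\le\beta_0/2$, the total is at most $C_++2\beta_0$. ∎

### B.2 Proof of Theorem 2

Take $\nu=\ln 7n$ and $\gamma'=(1+\epsilon)\gamma$. Apply Lemma 1(b) to the loss $\mathbf 1[y\hat\phi^{a,v}(x)\le\gamma'/2]$. By Theorem 1, the average losses of $\mathcal Q_\theta$ satisfy
$$\ell_0(\phi^\theta,D)\le L+1/n,\qquad \hat L\le\ell_{\gamma'}(\phi^\theta,S)+1/n.$$
The claim follows because $\mathrm{kl}^{-1}$ is nondecreasing in both arguments. ∎

## Appendix C. Lower Bounds: Interpolation and Random Coding

In this appendix we work in $\mathbb R^J$ and extend functions to be constant in the other coordinates. Define
$$\Gamma(\theta,\theta')=\sum_{j\in J}\Big(1+\frac1{\rho_j}\Big)\Big[\rho_j(\theta_j-\theta_j')^2-(\theta_j+\theta'_j)^2\Big].$$

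**Lemma 3.** *Let $\theta_1,\dots,\theta_N$ lie in the unit ball, with $\Gamma(\theta_s,\theta_t)\ge0$ for $s\ne t$. For every $x\in\{\pm1\}^N$ and $\eta>0$ there is a smooth $f$ such that $-H\preceq\nabla^2f\preceq H$ and $\|\nabla f\|^2\le4\rho_1$ everywhere, and $x_sf(\theta_s)\ge\frac12\|\theta_s\|^2-\eta$ for all $s$.*

*Proof.* Put
$$c_s=\theta_s+H^{-1}\theta_s,\qquad r_s^2=\|\theta_s\|^2+\theta_s^TH^{-1}\theta_s\le2,\qquad P_s(z)=\tfrac12\big(r_s^2-\|z-c_s\|_H^2\big).$$
Then $P_s\le1$ and $P_s(\theta_s)=\frac12\|\theta_s\|^2$. Expanding coordinatewise,
$$\|c_s-c_t\|_H^2-2r_s^2-2r_t^2=\Gamma(\theta_s,\theta_t)\ge0.$$
Since $\|z-c_s\|_H^2+\|z-c_t\|_H^2\ge\frac12\|c_s-c_t\|_H^2$, we get $P_s+P_t\le0$ for $s\neq t$. Therefore
$$L:=\max\big\{-1,\max_{s:x_s=1}P_s\big\}\ \le\ U:=\min\big\{1,\min_{t:x_t=-1}(-P_t)\big\}.$$

Let $q(z)=\frac12\|z\|_H^2$, and let $F$ be the convex envelope of $U+q$. The function $L+q$ is convex, so $L+q\le F\le U+q$.

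Write $\delta_w^2g(z)=g(z+w)+g(z-w)-2g(z)$. The function $U+q$ is a minimum of quadratics with Hessians $H$ or $2H$, so $\delta_w^2(U+q)\le2\|w\|_H^2$. The same bound holds for $F$: take a convex combination that nearly attains $F(z)$, and translate all its points by $\pm w$. By convexity, $\delta_w^2F\ge0$.

Hence $f_0=F-q$ satisfies $L\le f_0\le U$ and $|\delta_w^2f_0|\le\|w\|_H^2$. Convolve $f_0$ with a smooth symmetric probability density of small support. The result $f$ is within $\eta$ of $f_0$, and it satisfies $|f|\le1$ and $-H\preceq\nabla^2f\preceq H$. Finally, with $g=\nabla f(z)$,
$$2\ge f(z+g/\rho_1)-f(z)\ge\|g\|^2/(2\rho_1).\qquad∎$$

### C.1 Proof of Theorem 3

If $J$ is empty, take $N=1$ and functions constant in $\theta$. Otherwise, draw $\theta,\theta'$ independently, with independent coordinates $\mathcal N\big(0,\frac{\rho_j-1}{\rho_j+1}\big)$. Their sum and difference are independent, so
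$$\mathbb P[\Gamma<0]\le\mathbb E e^{-\Gamma/8}=\prod_{j\in J}\Big(1+\frac{\rho_j-1}2\Big)^{-1/2}\Big(1-\frac{\rho_j-1}{2\rho_j}\Big)^{-1/2}=e^{-C_-}.$$

Let $\mu=\mathbb E\|\theta\|^2$. Since $\mathbb E\|\theta\|^4\le3\mu^2$, the Paley–Zygmund and Markov inequalities give
$$\mathbb P\big[\mu/2\le\|\theta\|^2\le24\mu\big]\ge\tfrac1{12}-\tfrac1{24}.$$
This interval is covered by at most $5/\epsilon$ intervals of the form $((1-\epsilon)B,B]$. One of them contains $\|\theta\|^2$ with probability at least $\epsilon/120$.

Condition on that interval and divide by $\sqrt B$, which preserves the sign of $\Gamma$. The resulting distribution is supported on $1-\epsilon<\|\theta\|^2\le1$. Two independent draws from it have $\Gamma<0$ with probability at most $q=(120/\epsilon)^2e^{-C_-}$.

Draw $M=\lceil1/q\rceil$ points. The expected number of pairs with $\Gamma<0$ is at most $M/2$. For some outcome, deleting one point from each such pair leaves at least $M/2\ge\epsilon^2e^{C_-}/28800$ points. Apply Lemma 3 with small $\eta$ to every $x$, and let $\phi^\theta(x)$ be the resulting function of $\theta$. ∎

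### C.2 Proof of Corollary 1

Add $(1-\epsilon)\gamma/2$ to the predictor of Theorem 3. Let the label be $+1$, and let the coordinates of $x$ be independent, each equal to $-1$ with probability $b$. Every $\theta_s$ has true error $b$. The numbers of margin violations of the $\theta_s$ on $S$ are independent Binomial$(n,b)$ variables. Each equals $k$ with probability at least $e^{-n\,\mathrm{kl}(k/n\|b)}/(n+1)\ge1/N$. So one of them equals $k$ with probability at least $1-1/e$. ∎

### C.3 Proof of Theorem 4

The first inequality follows from Theorem 1 with $\nu=\ln(28/\epsilon^2)$ and Lemma 2. The second follows from Theorem 3, since $\ln(2\cdot28800)<11$.

For the last statement, apply the first inequality at margin $\gamma/2$ and the second at margin $2\gamma$, both with $\epsilon=1/2$, and use (1). The linear predictor $\phi^\theta(j)=G\theta_j$ on inputs $j\in\{1,\dots,p\}$ shatters $\min\{p,\lfloor4G^2R^2/\gamma^2\rfloor\}$ inputs. This supplies the gradient term in the lower bound and absorbs the additive constant. ∎

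## Appendix D. The Isotropic Case: Spherical Codes and the Gaussian Channel

**Lemma 4.** *Fix $\omega\in(0,\pi/2)$ and let $\cos\omega_\pm=\cos\omega\mp1/p$. There is $c(\omega)>0$ such that $A(p,\omega_+)\ge c(\omega)A(p,\omega_-)$ for all large $p$.*

*Proof.* Put $b=3/(1-\cos\omega)$. Take a code with angle $\omega_-$ and a uniform unit vector $u$. Keep the code points $z$ with $\sqrt b\le\sqrt p\,\langle z,u\rangle\le\sqrt{b+1}$. Since $\sqrt p\,\langle z,u\rangle$ tends in law to a standard Gaussian, some $u$ keeps a constant fraction of them. Their normalized projections onto $u^\perp$ have inner products at most
$$\frac{\cos\omega+(1-b)/p}{1-(b+1)/p}\le\cos\omega-\frac1p,$$
because $b(1-\cos\omega)\ge2+\cos\omega$. ∎

### D.1 Proof of Theorem 5

**From codes to predictors.** Note that $\cos\omega=\frac{\rho-1}{\rho+1}$. For large $p$, define $\rho_+\in(1,\rho)$ by $\cos\omega_+=\frac{\rho_+-1}{\rho_++1}$. With envelope $\rho_+I$, two unit vectors have $\Gamma\ge0$ exactly when their angle is at least $\omega_+$.

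Apply Lemma 3 to a largest code with angle $\omega_+$, and multiply the functions by $1/(1-3\eta)$. For small $\eta$, the resulting predictor satisfies Assumption 1 globally with envelope $\rho I$, and the code points are $\gamma$-independent. Under the uniform input distribution their classifiers are uncorrelated. Lemma 4 now gives both lower bounds.

**From predictors to codes.** Here we normalize $\zeta=\gamma=1$, so that $R^2=\rho$ and $G^2$ stands for $G^2/(\zeta\gamma)$. Let $N\ge2$ parameters be as in the definition of $\mathrm{sq}(p)$. Define
$$h_s(x)=y_s(x)\nabla\phi^{\theta_s}(x),\qquad \bar h_s=\mathbb Eh_s,\qquad c_s=\theta_s+\bar h_s,\qquad r_s=\sqrt{1+\|\bar h_s\|^2}.$$
By Cauchy–Schwarz,
$$\|c_s\|\le\sqrt\rho+\|\bar h_s\|\le\sqrt{1+\rho}\;r_s=r_s/\sin(\omega/2).\tag{3}$$

*Step 1: a pair inequality.* For almost every $x$ and all $z$,
$$y_s\phi^z(x)\ge\tfrac12+\langle h_s(x),z-\theta_s\rangle-\tfrac12\|z-\theta_s\|^2.$$
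If $y_s\ne y_t$, the left sides for $s$ and $t$ sum to zero. Add the two inequalities and average over this event. With $h=\mathbb E[h_s\mid y_s\ne y_t]$ and $h'=\mathbb E[h_t\mid y_s\ne y_t]$, completing the squares gives
$$\|z-\theta_s-h\|^2+\|z-\theta_t-h'\|^2\ge(1+\|h\|^2)+(1+\|h'\|^2).$$
Taking $z$ to be the midpoint of the two centers yields
$$\|\theta_s+h-\theta_t-h'\|\ge\sqrt{1+\|h\|^2}+\sqrt{1+\|h'\|^2}.\tag{4}$$

*Step 2: removing the conditioning.* For $s\ne t$, let
$$e_{st}=\mathbb E[h_s\mid y_s\ne y_t]-\bar h_s=-\frac{\mathbb E[(h_s-\bar h_s)y_sy_t]}{1-\mathbb E y_sy_t}.$$
The denominator is at least $1/2$, and the Gram matrix of the $y_t$ has norm at most $2$. Bessel's inequality, applied to each coordinate of $(h_s-\bar h_s)y_s$, gives $\sum_{t\ne s}\|e_{st}\|^2\le8G^2$.

Put $\eta=1/(8p)$, and join $s$ to $t$ if $\|e_{st}\|>\eta$ or $\|e_{ts}\|>\eta$. This graph has average degree at most $16G^2/\eta^2$. By Turán's theorem it has an independent set of size at least $N/(1+16G^2/\eta^2)$. On this set, (4) gives
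$$\|c_s-c_t\|\ge r_s+r_t-4\eta.$$

*Step 3: passing to a sphere.* Since $\|c_s\|\le\sqrt\rho+G$, at least a fraction $1/(1+(\sqrt\rho+G)/\eta)$ of these points lie in one shell $B-\eta\le\|c_s\|<B$. Move each of them by at most $\eta$ onto the sphere of radius $B$. As $r_s\ge1$, their distances are then at least $(1-3\eta)(r_s+r_t)$.

By (3), $B\le(1+\eta)r_s/\sin(\omega/2)$ for each of these points. After division by $B$, all distances are therefore at least $2(1-4\eta)\sin(\omega/2)$. All inner products are then at most $\cos\omega+8\eta=\cos\omega_-$. Hence $N\le Cp^3A(p,\omega_-)$, and Lemma 4 completes the proof. ∎

### D.2 Proof of Theorem 6

We return to the normalization $R=\gamma=1$, in which $\zeta=\rho$.

**Upper bound.** Fix $\epsilon\in(0,1)$, and let $\sigma^2=(1-\epsilon)/(\rho p)$ and $\mathcal Q_\theta=\mathcal N(\theta,\sigma^2I)$. For $f(\theta)=\phi^\theta(x)$ and a standard Gaussian $g$, the heat equation gives
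$$|\mathbb Ef(\theta+\sigma g)-f(\theta)|\le\tfrac12\sigma^2\rho p=\tfrac{1-\epsilon}2.$$
By the Gaussian Poincaré inequality, the variance is at most $G^2\sigma^2$, which tends to $0$. So for large $p$, Chebyshev's inequality gives the approximation required by Lemma 2. With the prior $\mathcal N(0,(\sigma^2+1/p)I)$, the KL-divergence is at most $\frac p2\ln\big(1+\frac\rho{1-\epsilon}\big)$. Apply Lemma 2 and let $\epsilon\to0$.

**Lower bound: the code.** Fix $\rho'\in(0,\rho)$ and a small $\eta>0$ with $2\eta(1+\rho)^2<1$. Define an acute angle $\psi$ and a code size $N$ by
$$\cos\psi=\sqrt{\rho'/(1+\rho')}-2\eta,\qquad N=\big\lfloor(e^{-\eta}/\sin\psi)^{p-1}\big\rfloor .$$
Draw $N$ independent uniform unit vectors $\theta_s$, and fix an integer $M>\eta^{-1}\ln(3/\eta)$. We use two standard facts: a cap of angular radius $\psi\le\pi/2$ has measure at most $\sin^{p-1}\psi$, and the sphere has an $\eta$-net of size at most $(3/\eta)^p$.

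With probability tending to one, both of the following hold.

1. All pairs have $\langle\theta_s,\theta_t\rangle<1-\eta$. The failure probability is at most $N^2(2\eta)^{(p-1)/2}$, and $N^2\le(1+\rho)^{p-1}$.
2. For every $z$ with $\|z\|^2\le1+1/\rho'$, fewer than $M$ indices have $\langle z,\theta_s\rangle\ge1-\eta$. All such $\theta_s$ lie in the $\psi$-cap around the net point nearest to $z/\|z\|$, so the failure probability is at most $(3/\eta)^pe^{-\eta(p-1)M}$.

**Lower bound: the predictor.** Choose a smooth $\chi$ that vanishes on $(-\infty,0]$, with $0\le\chi'\le\sqrt{\rho/\rho'}$ and $\chi(1/2)>1/2$. Choose a smooth $\chi_1$ equal to $0$ on $(-\infty,1-\eta]$ and to $1$ on $[1,\infty)$. For $x\in\{\pm1\}^N$, set
$$\phi^z(x)=\chi\Big(\frac{1+\rho'-\rho'\|z\|^2}2\Big)\,\sin\Big(\frac\pi2\sum_sx_s\,\chi_1(\langle z,\theta_s\rangle)\Big).$$
By property 1, $x_s\phi^{\theta_s}(x)=\chi(1/2)>1/2$. So the $\theta_s$ are $\gamma$-independent.

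The function vanishes outside the ball $\|z\|^2\le1+1/\rho'$. Inside it, property 2 leaves fewer than $M$ active terms. The gradient is therefore bounded independently of $p$. The Hessian is $\alpha I$ with $|\alpha|\le\sqrt{\rho\rho'}<\rho$, plus a matrix of bounded norm whose range lies in the span of $z$ and the active $\theta_s$. Its trace norm is at most $\rho p$ for large $p$.

Thus $d_{\rm tr}(p)\ge\lfloor\log_2N\rfloor$ once $G$ is large enough. As $\eta\to0$ and $\rho'\to\rho$, the rate $\log_2(e^{-\eta}/\sin\psi)$ tends to $\frac12\log_2(1+\rho)$. ∎
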